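# Exact recovery in geometric community detection with adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Geometric Hidden Community Model (GHCM), the labels of random points in a torus must be inferred from noisy measurements between nearby points. We determine the exact-recovery threshold when a constant fraction of the points are outliers whose measurements are chosen by an adversary. The result covers every dimension, any number of communities and arbitrary distance-dependent weight distributions, provided that outliers are rarer than the smallest community. The threshold is given by a Chernoff–Hellinger divergence between least favorable pairs, together with a second variational condition in dimension one. A deterministic algorithm attains it in time linear in the number of measurements. This extends the achievability theorem of Hoeneveld, Otto and Sala, which allows no outliers, and uses none of its three assumptions.

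## 1. Introduction

Spatial models of community structure describe networks in which only nearby agents can be compared. Their theory usually supposes that every agent follows the model. In a sensor network or a social platform, however, some agents are faulty or fake. Local algorithms are particularly exposed to them, because a region that is labeled wrongly passes its errors on to the next.

We consider the GHCM of Gaudio, Guan, Niu and Wei [11], in the distance-dependent form of Gaudio and Jin [13]. Exact recovery is impossible below a Chernoff–Hellinger (CH) threshold. Hoeneveld, Otto and Sala [16, Theorem 3] achieve it in polynomial time above that threshold under three assumptions: witness connectivity, separation at short distances, and bounded log-likelihood ratios. They ask whether the first and the third can be removed. We take up a more demanding question: *for arbitrary weight distributions, when can every genuine vertex be labeled correctly if a positive fraction of the vertices is controlled by an adversary?*

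Our answer has two parts.

- **A sharp threshold with outliers.** We prove matching achievability and impossibility results for every outlier intensity below that of the smallest community. The threshold accounts for false evidence about a single vertex and for outliers that conceal which community is the larger one. The second effect can make it discontinuous in the outlier intensity.
- **Linear time without structural assumptions.** A deterministic algorithm reaches the threshold in $O(n\log n)$ operations. The weight distributions may have different supports and may coincide on any measurable set of distances.

In particular, every model covered by [16] remains solvable with a positive fraction of outliers. So does every model above the CH threshold in dimension $d\ge2$, including the whole intermediate regime left open there.

**Related Work.** Community detection on Euclidean random graphs goes back to [22, 1], and the CH divergence to [2]. Gaudio, Niu and Wei [14] attained the threshold of the geometric block model by propagation and refinement; distance-dependent versions are treated in [3, 12]. The GHCM results [11, 13] require every community to distinguish every pair of communities. Gaudio and Guan [10] removed this requirement for two communities without distance dependence, and [16] weakened it using witness communities, a notion we adopt.

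Our outliers are a spatial analogue of those of Cai and Li [4]. For robust recovery in non-geometric block models see also [20, 6, 7, 17]. We know of no earlier threshold of this kind for the GHCM.

Several tools are borrowed. Least favorable pairs and clipped likelihood ratios are due to Huber [18]. Reducing a dense search problem to bounded size by weak regularity is due to Frieze and Kannan [9]. Overlapping regions are decoded and then aligned in [5, 1]. Charging a cluster for two opposite half-spaces is familiar from random geometric graphs [21]. Showing that any two plausible explanations of corrupted data agree is a standard strategy in robust statistics, as in [23].

## 2. Model and Main Result

Put $L=\log n$. We measure lengths in units of $L^{1/d}$, so the torus of volume $n$ in [13, 16] becomes a torus $\mathbb T_n$ of side $N=(n/L)^{1/d}$, with a fixed visibility radius $r$. We write $u\leftrightarrow v$ if $0<|u-v|\le r$, and $\nu_d$ for the volume of the unit ball.

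Let $Z$ be a set of $k\ge2$ labels with priors $\pi_a>0$, and let $Z_*=Z\cup\{*\}$. For $\lambda>0$ and $\kappa\ge0$ set
$$\lambda_a=\lambda\pi_a,\qquad \lambda_*=\kappa,\qquad \lambda_{\min}=\min_{a\in Z}\lambda_a,\qquad \lambda(W)=\sum_{c\in W}\lambda_c .$$
For $z\in\mathbb R^d$ with $|z|\le r$, let $P_{ab}(z)=P_{ba}(z)$ be a distribution on a standard Borel space $\mathbb X$, depending only on $|z|$. It has a jointly measurable density $p_{ab}(w;z)$ with respect to a $\sigma$-finite measure $\mu$. For $|z|>r$ we let $P_{ab}(z)$ be the zero measure. All these parameters are fixed and known.

**Definition 1 (GHCM with outliers).**

1. For $i\in Z_*$, let $V_i$ be independent Poisson processes on $\mathbb T_n$ of intensities $\lambda_iL$. Put $V=\bigcup_iV_i$ and $\sigma^*=i$ on $V_i$. The points of $V_*$ are *outliers* and the others are *inliers*.
2. Inliers $u\leftrightarrow v$ receive conditionally independent weights $X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(u-v)$.
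3. An adversary sees all of this and chooses the weight of every visible pair containing an outlier.

The observed graph $G$ consists of the locations and the weights. Outliers are not marked.

For $\kappa=0$ this is the GHCM. Let $\Omega_P$ be the group of permutations $\omega$ of $Z$ with $P_{\omega a,\omega b}(z)=P_{ab}(z)$ for all $a,b$ and almost all $z$. We fix versions of the densities that are symmetric and $\Omega_P$-invariant everywhere.

**Definition 2 (Exact recovery).** Let
$$\Omega_\kappa=\Big\{\omega\in\Omega_P:\ \sum_{a\in Z}(\lambda_{\omega a}-\lambda_a)_+\le\kappa\Big\}.$$
An estimator $\tilde\sigma:V\to Z$ achieves *exact recovery* if, against every adversary, with probability $1-o(1)$ there is $\omega\in\Omega_\kappa$ such that $\tilde\sigma=\omega\circ\sigma^*$ on all inliers.

The set $\Omega_\kappa$ consists of the symmetries whose effect on community sizes can be offset by outliers. For all small $\kappa$ it equals $\Omega_0$, the set of permissible relabelings of [13, 16].

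Next we define the relevant divergence. For nonnegative functions on $Z\times\mathbb X$, write $\phi_t(q,q')=\int q^t(q')^{1-t}$, with counting measure on $Z$. If $f$ and $f'$ have mass $\lambda$, let
$$J_t^\kappa(f,f')=\lambda+\kappa-\sup\Big\{\phi_t(q,q'):\ q\ge f,\ q'\ge f',\ \textstyle\int q=\int q'=\lambda+\kappa\Big\}.\tag{1}$$
The maximizing pair is explicit (Definition 8). With $f_a^\omega(z;c,w)=\lambda_{\omega c}\,p_{ac}(w;z)$, define
$$\mathcal D_\kappa=\min_{\omega\in\Omega_\kappa}\ \min_{a\ne b}\ \sup_{t\in(0,1)}\int_{|z|\le r}J_t^\kappa\big(f_a^{\mathrm{id}}(z;\cdot),f_b^\omega(z;\cdot)\big)\,dz.\tag{2}$$
Then $\mathcal D_0$ is the usual CH quantity $\lambda\nu_dr^d\min_{a\ne b}D_+(P_a\|P_b)$.

On a circle there is a further obstruction: two labelings may be related by different symmetries on different arcs. Let $h(y\mid\ell)=y\log(y/\ell)-y+\ell$, with $h(0\mid0)=0$ and $h(y\mid0)=\infty$ for $y>0$.

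**Definition 3 (Profiles and walls).** A *profile* is a family $g=(g_{ij})_{i,j\in Z_*}$ of nonnegative locally integrable functions on $\mathbb R^d$. Its marginals are $\rho_i=\sum_jg_{ij}$ and $\rho'_j=\sum_ig_{ij}$, and its *cost* is
$$\max\Big\{\int\sum_{i\in Z_*}h(\rho_i\mid\lambda_i),\ \int\sum_{i\in Z_*}h(\rho'_i\mid\lambda_i)\Big\}.$$
It is *compatible* if, for all $a,a',b,b'\in Z$ and almost all $(x,y)$,
$$g_{aa'}(x)\,g_{bb'}(y)>0\quad\Longrightarrow\quad P_{ab}(x-y)=P_{a'b'}(x-y).$$
It *follows* a permutation $\omega$ on a set if $g_{aa'}=0$ almost everywhere on that set whenever $a,a'\in Z$ and $a'\ne\omega a$.

For $d=1$, a *wall* is a compatible profile that follows two distinct elements of $\Omega_\kappa$ on a left and a right half-line. Let $\mathcal S_\kappa$ be the infimum of the costs of walls. Put $\mathcal S_\kappa=\infty$ if there are no walls or if $d\ge2$.

One should read $g_{ij}(x)$ as the density of vertices near $x$ that are called $i$ by one explanation of the data and $j$ by another.

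**Theorem 4 (Sharp threshold).** *Let $0\le\kappa<\lambda_{\min}$.*

1. *If $\min\{\mathcal D_\kappa,\mathcal S_\kappa\}>1$, then Algorithm A, with suitable constants, achieves exact recovery. It is deterministic and uses $O(n\log n)$ operations with high probability.*
2. *If $\min\{\mathcal D_\kappa,\mathcal S_\kappa\}<1$, there is an adversary against which every estimator succeeds with probability at most $\frac12+o(1)$, even if all permutations of $Z$ are allowed.*

For $d\ge2$ the threshold is therefore $\mathcal D_\kappa=1$. To estimate $\mathcal S_\kappa$, introduce the witness sets $W_{ab}(z)=\{c\in Z:P_{ac}(z)\ne P_{bc}(z)\}$ and
$$\Gamma_\kappa=\min_{a\ne b}\int_{\mathbb R^d}\Big(\sqrt{\lambda(W_{ab}(z))}-\sqrt\kappa\Big)_+^2\,dz .$$

**Proposition 5.** *Let $d=1$ and $\kappa<\lambda_{\min}$. Then $\mathcal S_\kappa\ge\Gamma_\kappa/2$. If $\Omega_\kappa\ne\{\mathrm{id}\}$ and $W_{ab}(z)=Z$ for all $a\ne b$ and almost all $|z|\le r$, then $\mathcal S_\kappa=r(\sqrt\lambda-\sqrt\kappa)^2$.*

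At $\kappa=0$ the last expression is the quantity $\lambda r$ of [13].

**Corollary 6.** *Suppose $\lambda\nu_dr^d\min_{a\ne b}D_+(P_a\|P_b)>1$. If $d=1$, suppose also that $\Omega_0=\{\mathrm{id}\}$ or $\Gamma_0>2$. Then there is $\kappa_0>0$ such that, for every $\kappa\in[0,\kappa_0]$, all inliers can be recovered with high probability, up to a permissible relabeling, in time $O(n\log n)$.*

*Proof.* For small $\kappa$ we have $\Omega_\kappa=\Omega_0$, and $\mathcal D_\kappa>1$ by Lemma 10(a). Since $\Gamma_\kappa$ is continuous in $\kappa$, Proposition 5 and Theorem 4 apply. ∎

For $d=1$, Assumption 1 of [16] provides for each pair $a\ne b$ an interval of distances over which $\lambda(W_{ab})$ has integral greater than $1$. It thus implies $\Gamma_0>2$. Hence Corollary 6 covers every model in [16, Theorem 3].

## 3. Exact Recovery Algorithm

The algorithm uses integers $s\ge r$, $m>s+1$ and $Q$, reals $\xi>0$ and $\kappa'\in(\kappa,\lambda)$, and a dyadic mesh size. They depend only on the model and are fixed in Appendix C.

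Place a grid of *centers* of spacing $N/\lceil N\rceil$ on $\mathbb T_n$. To a center $o$ attach the cubes
$$U_o=o+[-s,s)^d,\qquad K_o=o+[-s-1,s+1)^d,\qquad \Lambda_o=o+[-m,m)^d.$$
We call $\Lambda_o$ a *window* and $K_o$ its *core*, and omit $o$ when it is fixed. For adjacent centers, $U_o\subset K_{o'}$. Each window is divided into congruent dyadic cubes of the chosen mesh size, called *cells*.

Let $E_1,E_2,\dots$ enumerate a countable algebra generating the $\sigma$-field of $\mathbb X$, with repetitions if it is finite. Put $H^j_{ab}(x,y)=P_{ab}(x-y)(E_j)$, and let $\bar H^j_{ab}$ be its average over each pair of cells. For $u,v\in V\cap\Lambda$ put
$$A^j_{uv}=\mathbf 1\{u\leftrightarrow v,\ X_{uv}\in E_j\}.$$
The cut norm of a matrix is $\|Y\|_\square=\max_{S,T}|\sum_{u\in S,v\in T}Y_{uv}|$. Using weak regularity (Proposition 11), we partition $V\cap\Lambda$ into $O(1)$ *atoms*, each contained in one cell, such that
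$$\|A^j-\bar A^j\|_\square\le\frac{L^2}{4m}\qquad(j\le m).\tag{3}$$
Here $\bar A^j$ is obtained by averaging $A^j$ over each pair of atoms.

**Definition 7 (Admissible soft labeling).** A *soft labeling* $\theta$ assigns to each $v\in V\cap\Lambda$ a probability vector $\theta(v,\cdot)$ on $Z_*$ and is constant on atoms. Write $\theta(S,i)=\sum_{v\in V\cap S}\theta(v,i)$. We call $\theta$ *admissible* if
$$\sum_{\text{cells }C}\ \sum_{i\in Z_*}h\big(\theta(C,i)/L\ \big|\ \lambda_i|C|\big)\le1+\frac1m\tag{4}$$
and, for all $a,b\in Z$ and $j\le m$,
$$\Big\|\Big(\theta(u,a)\,\theta(v,b)\,\big(\bar A^j_{uv}-\bar H^j_{ab}(u,v)\big)\Big)_{u,v}\Big\|_\square\le\frac{L^2}{m}.\tag{5}$$

For two soft labelings of one window, let $\omega[\theta,\theta']$ be a minimizer over $\omega\in\Omega_\kappa$ of
$$\operatorname{disc}_\omega(\theta,\theta')=\sum_{v\in V\cap K}\ \sum_{a,a'\in Z:\ a'\ne\omega a}\theta(v,a)\,\theta'(v,a').$$

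**Definition 8 (Least favorable pair, after [18]).** Let $f,f'$ have mass $\lambda$ and let $\kappa>0$. If $\int(f'-f)_+\le\kappa$, let $q=q'$ be the multiple of $\max(f,f')$ with mass $\lambda+\kappa$, and put $\alpha=\alpha'=1$. Otherwise let $\alpha,\alpha'\in(0,1)$ be the unique solutions of
$$\int(\alpha f'-f)_+=\kappa=\int(\alpha'f-f')_+,$$
and put $q=\max(f,\alpha f')$ and $q'=\max(f',\alpha'f)$. The *clipped ratio* at level $\kappa$ is $R=q/q'$, with $0/0=1$.

Let $R^{\psi,\psi'}_{ab}(z;\cdot)$ be the clipped ratio of $f_a^\psi(z;\cdot)$ and $f_b^{\psi'}(z;\cdot)$ at level $\kappa'$. We charge unit cost for arithmetic, for evaluating these finitely many fixed functions, and for testing membership in $E_1,\dots,E_m$.

**Algorithm A (Robust Exact Recovery).** *Input:* $G$. *Output:* $\tilde\sigma:V\to Z$.

**Phase I (Initialization).** For every center $o$:

1. Compute the atoms and the list $\Theta_o$ of admissible soft labelings with values in $Q^{-1}\mathbb Z$. Fail if the list is empty. Otherwise let $\theta_o$ be its first element.
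2. For each $(\theta,a)\in\Theta_o\times Z$ in turn, let $S$ be the set of $v\in V\cap K_o$ with $\theta(v,a)\ge\xi$ on which $\hat\sigma_o$ is not yet defined. If $|S|\ge\xi L$, set $\hat\sigma_o=\omega[\theta,\theta_o](a)$ on $S$.
3. Give the remaining vertices of $K_o$ an arbitrary label in $Z$.

**Phase II (Propagation).**

4. Traverse a spanning tree of the grid from a root $o_0$. At a center $o'$ with parent $o$, replace $\hat\sigma_{o'}$ by $\omega\circ\hat\sigma_{o'}$, where $\omega\in\Omega_P$ minimizes the number of disagreements with $\hat\sigma_o$ on $V\cap U_o$.

**Phase III (Refinement).** Let $\Psi=\{\omega[\theta_{o_0},\theta]:\theta\in\Theta_{o_0}\}$. For every $v\in V$, with nearest center $o$:

5. For $\psi,\psi'\in\Psi$ and $a\ne b$, compute
$$T_v(\psi,a;\psi',b)=\sum_{u\leftrightarrow v}\log R^{\psi,\psi'}_{ab}\big(u-v;\hat\sigma_o(u),X_{uv}\big).$$
6. If some $(\psi,a)$ has $T_v(\psi,a;\psi',b)>0$ for all $\psi'\in\Psi$ and $b\ne a$, set $\tilde\sigma(v)=a$. Otherwise label $v$ arbitrarily.

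## 4. Proof Sketch

This section is an outline. Complete proofs are in the appendices.

**Initialization.** Counts that violate (4) have probability $o(1/n)$, so the true labeling gives an admissible soft labeling in every window. The main step is to show that any two admissible soft labelings nearly agree, up to a symmetry, on their common inliers in the core. Otherwise, letting $m\to\infty$ produces a compatible profile of cost at most $1$ that follows no single symmetry.

Such a profile does follow a symmetry far from the origin, by $L^1$-continuity of translations. The remaining disagreement is confined to a compact set. Beyond each of two opposite extreme points of that set, no witness can be an inlier in both explanations. Each side costs at least $\Gamma_\kappa/2$. This is impossible because $\Gamma_\kappa\ge\mathcal D_\kappa>1$.

**Propagation.** On the overlap of two cores, a wrong alignment disagrees on nearly a whole community. The right one disagrees on little more than the outliers. Since $\kappa<\lambda_{\min}$, the right one is selected.

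**Refinement.** Clipping bounds the influence of each outlier and each mislabeled inlier. A Chernoff bound then gives the exponent $\mathcal D_\kappa$, up to an arbitrarily small loss. The set $\Psi$ is needed because the data may not reveal which estimated community has which prior.

**Impossibility.** A local deviation of cost below $1$ can be planted at a random place without noticeably changing the law of the inliers. We use this to construct one graph with two conflicting explanations.

## 5. Examples

**Noisy equality measurements.** Let $p>1/2$ and let $\mathcal I$ be a rotation-invariant subset of the ball of radius $r$. For $z\in\mathcal I$ take $P_{aa}(z)=\operatorname{Ber}(p)$ and $P_{ab}(z)=\operatorname{Ber}(1-p)$ for $a\ne b$. At other visible displacements take $\operatorname{Ber}(1/2)$. Assume $\Omega_\kappa=\Omega_0$.

For a pair $a\ne b$ put $\ell=\lambda_a+\lambda_b$. When $(2p-1)\ell>\kappa$, the least favorable $q$ puts mass $p\ell$ on outcomes favoring $a$ and mass $(1-p)\ell+\kappa$ on outcomes favoring $b$. For $q'$ the roles are exchanged. By symmetry and concavity $t=1/2$ is optimal, so
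$$\mathcal D_\kappa=|\mathcal I|\Big(\sqrt{p\ell_0}-\sqrt{(1-p)\ell_0+\kappa}\Big)_+^2,\qquad \ell_0=\min_{a\ne b}(\lambda_a+\lambda_b).$$
The model simulated in [16, Section 5] has $|\mathcal I|=6\nu_2$ and $\ell_0=\lambda/2$. The formula applies to it for all $\kappa<\lambda/10$.

**The restriction $\kappa<\lambda_{\min}$ cannot be dropped.** Take the same weights, uniform priors and $\kappa\ge\lambda/k$. The adversary thins the outliers to intensity $\lambda L/k$, lets these simulate a $(k+1)$st community, and sets all weights at the other outliers to $0$. The $k+1$ groups are exchangeable.

An output that is correct for three choices of the fake group would give all $k+1$ groups distinct labels, which is impossible. So the success probability is at most $2/(k+1)+o(1)$. Yet at $\kappa=\lambda/k$ and $p>3/4$, the value $\mathcal D_\kappa$ becomes arbitrarily large with $|\mathcal I|$.

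**A discontinuous threshold.** Let $k=2$, $0<p<1/2$ and $\lambda_2=(1-p)\lambda_1$. Within the visibility radius take $P_{11}=P_{22}=\operatorname{Ber}(p)$ and $P_{12}=\operatorname{Ber}(0)$. Put $\kappa_1=p\lambda_1<\lambda_{\min}$.

For $\kappa<\kappa_1$ we have $\Omega_\kappa=\{\mathrm{id}\}$ and $\int(f_1^{\mathrm{id}}-f_2^{\mathrm{id}})_+=p\lambda>\kappa_1$. Lemmas 9 and 10 give $\mathcal D_\kappa\ge cr^d$, with $c>0$ independent of $\kappa$ and $r$.

At $\kappa=\kappa_1$ the transposition $\omega$ enters $\Omega_\kappa$. Both $f_1^{\mathrm{id}}$ and $f_2^\omega$ put mass $\lambda_2$ on each of $(1,0)$ and $(2,0)$, and their remaining mass is $\kappa_1$. Hence $\mathcal D_{\kappa_1}=0$. The minimum over $\omega$ in (2) therefore cannot be omitted.

## 6. Discussion and Open Problems

Theorem 4 settles exact recovery for $\kappa<\lambda_{\min}$, except when $\min\{\mathcal D_\kappa,\mathcal S_\kappa\}=1$. Our algorithm uses a grid, and its window size comes from a compactness argument, so we have no explicit bound on the constant in its running time. We make no claim about the discretization-free greedy algorithm of [16]. A robust version of that algorithm reaching the same threshold would be of practical interest.

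Our adversary controls the weights at the outliers but not their locations. The threshold for adversarially placed outliers under a local budget remains open. So does the classification of the models that stay solvable when $\kappa\ge\lambda_{\min}$.

## Appendix A. Preliminaries

The first lemma is Huber's argument in our notation. The clipping levels are unique roots of monotone equations, so they depend measurably on the displacement $z$.

**Lemma 9.** *In Definition 8 we have $R\ge\alpha$, and $|\log R|\le\log(\lambda/\kappa)$ if $\kappa\le\lambda$. For every $t\in(0,1)$,*
$$\int fR^{t-1}+\kappa\alpha^{t-1}=\phi_t(q,q')=\lambda+\kappa-J_t^\kappa(f,f').$$

*Proof.* In the first case of the definition $R=1$, and the claims follow from Hölder's inequality.

In the second case, $\alpha\le R\le1/\alpha'$ everywhere, $R=\alpha$ where $q>f$, and $R=1/\alpha'$ where $q'>f'$. The defining equations give $\alpha,\alpha'\ge\kappa/\lambda$. Since $q-f$ has mass $\kappa$, the first identity just says $\int qR^{t-1}=\phi_t(q,q')$.

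Any competitor $(\tilde q,\tilde q')$ in (1) satisfies
$$\int\tilde qR^{t-1}\le\int fR^{t-1}+\kappa\alpha^{t-1}=\phi_t(q,q'),$$
and likewise $\int\tilde q'R^t\le\phi_t(q,q')$. Integrating $\tilde q^{\,t}(\tilde q')^{1-t}\le t\tilde qR^{t-1}+(1-t)\tilde q'R^t$ shows that $(q,q')$ is optimal. ∎

**Lemma 10.** *(a) For fixed $t$, the map $\kappa\mapsto J_t^\kappa(f,f')$ is nonincreasing, and it is right-continuous uniformly in $f,f'$. (b) $\mathcal D_\kappa\le\Gamma_\kappa$.*

*Proof.* (a) The function $(x,y)\mapsto x^ty^{1-t}$ is superadditive. Adding the same function to $q$ and $q'$ therefore proves monotonicity.

A feasible pair at level $\kappa+\epsilon$ is a feasible pair at level $\kappa$ plus two nonnegative functions of mass $\epsilon$. Subadditivity of $x^t$ and $x^{1-t}$, followed by Hölder's inequality, gives
$$J_t^{\kappa+\epsilon}\ge J_t^\kappa-(\lambda+\kappa)^t\epsilon^{1-t}-\epsilon^t(\lambda+\kappa)^{1-t}.$$

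(b) Fix $a\ne b$ and $z$, and put $\ell=\lambda(W_{ab}(z))$. Write $f_a^{\mathrm{id}}=f_0+f_1$ and $f_b^{\mathrm{id}}=f_0+f_1'$, where $f_1,f_1'$ are the restrictions to witness labels and have mass $\ell$. If $\ell\le\kappa$, then $J_t^\kappa=0$. Otherwise put $u=\kappa/\ell$. Superadditivity gives
$$\phi_t(f_0+f_1+uf_1',\ f_0+uf_1+f_1')\ge\lambda-\ell+\ell(u^{1-t}+u^t)\ge\lambda-\ell+2\sqrt{\ell\kappa}.$$
In both cases $J_t^\kappa\le(\sqrt\ell-\sqrt\kappa)_+^2$. Integrate over $z$. ∎

We also need an entropy inequality. For $W\subseteq Z$ and nonnegative numbers with $\sum_{c\in W}y_c\le y_*$,
$$\sum_{c\in W}h(y_c\mid\lambda_c)+h(y_*\mid\kappa)\ge\big(\sqrt{\lambda(W)}-\sqrt\kappa\big)_+^2.\tag{6}$$
This is immediate unless $0<\kappa<\lambda(W)$. In that case put $u=\frac12\log(\lambda(W)/\kappa)>0$. Apply $h(y\mid\ell)\ge u'y-\ell(e^{u'}-1)$ with $u'=-u$ to the terms indexed by $W$ and with $u'=u$ to the last term, and add.

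The cut norm does not increase when rows and columns are multiplied by numbers in $[0,1]$. Nor does it increase when a matrix is averaged over the pairs of parts of a partition. Both facts follow from $\|Y\|_\square=\max|x^\top Yy|$, taken over vectors with entries in $[0,1]$.

**Proposition 11 ([8, Theorem 1.3]).** *Given $\epsilon>0$ and a graph on $l$ vertices, a deterministic algorithm finds in time $\epsilon^{-O(1)}l^2$ a family of $O(\epsilon^{-16})$ pairs of vertex sets $(S_i,T_i)$ with the following property. The graph is within $\epsilon l^2$ in cut norm of a constant plus a linear combination of the complete bipartite graphs $K_{S_i,T_i}$.*

Suppose a window has at most $CL$ vertices. Apply this to $A^1,\dots,A^m$ with $\epsilon=1/(10mC^2)$. Take as atoms the common refinement of the cells and all resulting sets. Averaging over atoms fixes the approximating matrices, so $\|A^j-\bar A^j\|_\square\le2\epsilon C^2L^2+O(L)$, where the last term allows for the diagonal. Thus (3) is obtained in time $O(L^2)$.

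## Appendix B. Rigidity of profiles

Assume $\kappa<\lambda_{\min}$, and let $g$ be a compatible profile of finite cost. Put
$$e=\frac12\sum_{i\in Z_*}\big[h(\rho_i\mid\lambda_i)+h(\rho'_i\mid\lambda_i)\big].$$
Then $\int e$ is at most the cost of $g$.

Let $I$ be the set of $y$ for which some $b\in Z$ has $g_{bb'}(y)=0$ for all $b'\in Z$. At such a point $\rho_b\le\rho'_*$, so (6) gives $2e\ge(\sqrt{\lambda_{\min}}-\sqrt\kappa)^2$. Hence $|I|<\infty$.

For $a,a'\in Z$, let $F_{aa'}$ be the closed support of the measure $g_{aa'}(x)\,dx$. Put $F^\omega=\bigcup_{a'\ne\omega a}F_{aa'}$. The profile follows $\omega$ on an open set exactly when that set misses $F^\omega$.

**Lemma 12.** *Let $a,a',b,b'\in Z$. For every $x\in F_{aa'}$ and almost every $y$ with $g_{bb'}(y)>0$, we have $P_{ab}(x-y)=P_{a'b'}(x-y)$.*

*Proof.* The measure of the set of offending $y$ is the convolution of the bounded function $\mathbf 1\{g_{bb'}>0\}$ with the integrable function $\mathbf 1\{P_{ab}\ne P_{a'b'}\}$, evaluated at $x$. It is therefore continuous in $x$. By compatibility it vanishes almost everywhere on $\{g_{aa'}>0\}$, and hence everywhere on $F_{aa'}$. ∎

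**Lemma 13 (Behavior at infinity).** *If $\Gamma_\kappa>0$, there is $R_0$ such that $g$ follows an element of $\Omega_\kappa$ on each connected component of $\{|x|>R_0\}$.*

*Proof.* Let $\|\cdot\|_1$ denote the $L^1(\mu)$ norm of densities, and put
$$\Delta_0=\min_{a_1\ne a_2}\int\max_b\|P_{a_1b}(z)-P_{a_2b}(z)\|_1\,dz,\qquad \Delta(z,u)=\max_{a,b}\|P_{ab}(z+u)-P_{ab}(z)\|_1 .$$
We have $\Delta_0>0$ because $\Gamma_\kappa>0$. Translation in $z$ is continuous in $L^1(\mathbb R^d\times\mathbb X)$. So there is $\epsilon\in(0,r)$ with $\int\Delta(z,u)\,dz<\Delta_0/4$ whenever $|u|\le2\epsilon$. Choose $R_0$ such that
$$|I\cap\{|y|>R_0-2r\}|<\min\{\Delta_0/4,\ |B(0,\epsilon/2)|\}.\tag{7}$$

*A permutation near each point.* For $|x|>R_0$ and $a\in Z$, let $Z_x(a)$ be the set of $a'\in Z$ for which $F_{aa'}$ meets the open ball $B(x,\epsilon)$. By (7), each $Z_x(a)$ is nonempty.

Suppose $a'\in Z_x(a_1)\cap Z_x(a_2)$ with $a_1\ne a_2$, and pick $x_l\in F_{a_la'}\cap B(x,\epsilon)$ for $l=1,2$. For almost every $y\notin I$ and every $b$, Lemma 12 supplies one $b'$ such that
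$$P_{a_lb}(x_l-y)=P_{a'b'}(x_l-y),\qquad l=1,2.$$
The triangle inequality yields
$$\|P_{a_1b}(x_1-y)-P_{a_2b}(x_1-y)\|_1\le2\Delta(x_1-y,x_2-x_1).$$
Maximizing over $b$ and integrating gives $\Delta_0\le\Delta_0/2+2|I\cap B(x_1,r)|<\Delta_0$, a contradiction.

The $k$ sets $Z_x(a)$ are thus nonempty and disjoint. They are singletons $\{\omega_xa\}$, where $\omega_x$ is a permutation followed by $g$ on $B(x,\epsilon)$.

*Constancy.* Let $|x|,|x'|>R_0$ and $|x-x'|<\epsilon/2$. Then $g$ follows both $\omega_x$ and $\omega_{x'}$ on $B(x,\epsilon/2)\setminus I$, which has positive measure by (7). Hence $\omega_x=\omega_{x'}$. So $\omega_x$ has a constant value $\omega$ on each component.

*Membership in $\Omega_\kappa$.* Almost every $y\notin I$ in the component has $g_{b,\omega b}(y)>0$ for all $b$. Let $x\in F_{a,\omega a}$ tend to infinity within the component. By Lemma 12,
$$|\{z:P_{ab}(z)\ne P_{\omega a,\omega b}(z)\}|\le|I\cap B(x,r)|\to0.$$
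Thus $\omega\in\Omega_P$.

Almost everywhere on the component, $\rho'_{\omega a}\le\rho_a+g_{*,\omega a}$, so $\sum_a(\rho'_{\omega a}-\rho_a)_+\le\rho_*$. Since $\int e<\infty$, there is a sequence of such points along which $e\to0$. Along it $\rho_i$ and $\rho_i'$ tend to $\lambda_i$. Therefore $\sum_a(\lambda_{\omega a}-\lambda_a)_+\le\kappa$. ∎

**Lemma 14 (Cost of a half-space).** *Let $\omega\in\Omega_P$. If an open half-space $\mathbb H$ misses $F^\omega$ and its boundary meets $F^\omega$, then $\int_{\mathbb H}e\ge\Gamma_\kappa/2$.*

*Proof.* Take $x\in\partial\mathbb H\cap F_{a,\omega b}$ with $a\ne b$. By Lemma 12, for almost every $y$ with $g_{c,\omega c}(y)>0$,
$$P_{ac}(x-y)=P_{\omega b,\omega c}(x-y)=P_{bc}(x-y).$$
So, for almost every $y$, we have $g_{c,\omega c}(y)=0$ for all $c\in W:=W_{ab}(x-y)$. Since $g$ follows $\omega$ on $\mathbb H$, almost every $y\in\mathbb H$ satisfies
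$$\sum_{c\in W}\rho_c\le\rho'_*\qquad\text{and}\qquad\sum_{c\in\omega W}\rho'_c\le\rho_* .$$
Note that $\omega W=W_{\omega a,\omega b}(x-y)$. Two applications of (6), which use disjoint terms of $2e$, give
$$2e(y)\ge\Big(\sqrt{\lambda(W_{ab}(x-y))}-\sqrt\kappa\Big)_+^2+\Big(\sqrt{\lambda(W_{\omega a,\omega b}(x-y))}-\sqrt\kappa\Big)_+^2.$$
Both terms are radial about $x$, so each has integral at least $\Gamma_\kappa/2$ over $\mathbb H$. ∎

**Proposition 15 (Rigidity).** *If $\min\{\mathcal D_\kappa,\mathcal S_\kappa\}>1$, every compatible profile of cost at most $1$ follows some $\omega\in\Omega_\kappa$ on all of $\mathbb R^d$.*

*Proof.* By Lemma 10(b), $\Gamma_\kappa>1$, so Lemma 13 applies. For $d\ge2$ there is one component. For $d=1$ the two permutations agree, since otherwise $g$ would be a wall of cost at most $1$. Hence $F^\omega$ is compact for some $\omega\in\Omega_\kappa$.

If $F^\omega$ were nonempty, its smallest and largest first coordinates would determine two disjoint half-spaces satisfying Lemma 14. This would give $1\ge\int e\ge\Gamma_\kappa>1$. ∎

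For $\omega\in\Omega_\kappa$ define the constant profile $g^\omega$ by
$$g^\omega_{a,\omega a}=\min(\lambda_a,\lambda_{\omega a}),\qquad g^\omega_{a*}=(\lambda_a-\lambda_{\omega a})_+,\qquad g^\omega_{*,\omega a}=(\lambda_{\omega a}-\lambda_a)_+,$$
with $g^\omega_{**}=\kappa-\sum_a(\lambda_{\omega a}-\lambda_a)_+$ and all other entries zero. It follows $\omega$, and both marginals equal $(\lambda_i)_{i\in Z_*}$.

*Proof of Proposition 5.* Let $g$ be a wall of finite cost that follows $\omega_+$ on the right. Then $F^{\omega_+}$ is bounded above. It is nonempty, because $|I|<\infty$ and $g$ follows a different permutation on the left. Lemma 14 shows that the cost is at least $\Gamma_\kappa/2$.

Under the additional hypotheses, $\Gamma_\kappa/2=r(\sqrt\lambda-\sqrt\kappa)^2$. Choose $\omega\in\Omega_\kappa\setminus\{\mathrm{id}\}$. Use $g^{\mathrm{id}}$ on $(-\infty,0)$ and $g^\omega$ on $(r,\infty)$. On $[0,r]$ put $g_{a*}=g_{*a}=\pi_a\sqrt{\lambda\kappa}$, with all other entries zero. This is a wall of cost
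$$r\big[h(\sqrt{\lambda\kappa}\mid\lambda)+h(\sqrt{\lambda\kappa}\mid\kappa)\big]=r(\sqrt\lambda-\sqrt\kappa)^2.\qquad∎$$

## Appendix C. Initialization proof

Throughout Appendices C–E, the hypotheses of Theorem 4(1) hold and $n$ is large.

### C.1. Choice of constants

By Lemma 10(a), choose $\kappa'\in(\kappa,\lambda)$ and $\delta>0$ such that, for all $\omega\in\Omega_\kappa$ and $a\ne b$, some $t\in(0,1)$ satisfies
$$\int_{|z|\le r}J_t^{\kappa'}(f_a^{\mathrm{id}},f_b^\omega)\,dz\ge1+2\delta.\tag{8}$$
Put
$$\gamma=\frac{\lambda_{\min}-\kappa}{4},\qquad \beta=\min\Big\{\frac\gamma4,\ \frac{\delta}{2\log(\lambda/\kappa')}\Big\}.$$
Choose an integer $s\ge r$ such that $(2s)^dh(y\mid\lambda_i)>2$ whenever $i\in Z_*$ and $|y-\lambda_i|\ge\gamma$. The function $h$ is jointly convex and homogeneous. Hence (4) implies, for every admissible $\theta$,
$$\Big|\frac{\theta(S,i)}{L|S|}-\lambda_i\Big|<\gamma\qquad\text{for }S\in\{U,K\},\ i\in Z_*.\tag{9}$$
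In particular, if an admissible $\theta$ exists, then $|V\cap K|\le ML$ with $M=(\lambda+\kappa+(k+1)\gamma)|K|$. Choose $\xi>0$ and then $\eta\in(0,\beta]$ such that
$$\frac M\xi\Big(k+\frac1\xi\Big)\eta+k\big(\eta+\xi+\xi M\big)\le\beta.\tag{10}$$

None of these constants depends on $m$. For each $m$, choose $C_m\ge1$ such that $\mathbb P(|V\cap\Lambda|>C_mL)\le n^{-2}$, using the Poisson Chernoff bound. Put $\tau_m=1/(80mC_m^2)$, and choose $\varepsilon_m\in(0,1)$ with
$$(2m)^{2d}\varepsilon_m\le1/m,\qquad 2\varepsilon_m^{\tau_m}\le e^{-2}.$$
Dyadic averages converge in $L^1$. We may therefore fix a mesh size at most $2^{-m}$ for which
$$\zeta_m=\max_{j\le m,\ a,b\in Z}|H^j_{ab}-\bar H^j_{ab}|$$
has mean at most $\varepsilon_m$ on $\Lambda\times\Lambda$. The value of $m$ is fixed by Lemma 16, and that of $Q$ by Lemma 18.

### C.2. Admissible labelings agree

**Lemma 16 (Stability).** *For all sufficiently large $m$, whatever $L$, the points, the atoms and the weights, any two admissible soft labelings satisfy*
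$$\operatorname{disc}_{\omega[\theta,\theta']}(\theta,\theta')\le\eta L.$$

*Proof.* Suppose there are counterexamples along a sequence $m\to\infty$. Center their windows at the origin. For $x$ in a cell $C$, put
$$g^{(m)}_{ij}(x)=\frac1{L|C|}\sum_{v\in V\cap C}\theta(v,i)\,\theta'(v,j).$$
By (4), both cost integrals of $g^{(m)}$ over $[-m,m)^d$ are at most $1+1/m$. Since $h$ grows superlinearly, the functions $g^{(m)}_{ij}$ are uniformly integrable on every bounded cube.

By the Dunford–Pettis theorem and a diagonal argument, a subsequence converges weakly in $L^1$ on every bounded cube to a profile $g$. The cost integrals over a cube are convex and lower semicontinuous, hence weakly lower semicontinuous. So $g$ has cost at most $1$.

To check compatibility, fix $j$, labels $a,a',b,b'\in Z$, and dyadic cubes $S,T$. For large $m$ these cubes are unions of cells. Test (5) for $(\theta,a,b)$ against the vectors $\mathbf 1_S\theta'(\cdot,a')$ and $\mathbf 1_T\theta'(\cdot,b')$. Test it for $(\theta',a',b')$ against $\mathbf 1_S\theta(\cdot,a)$ and $\mathbf 1_T\theta(\cdot,b)$. On subtracting, $\bar A^j$ cancels and we obtain
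$$\Big|\int_{S\times T}g^{(m)}_{aa'}(x)\,g^{(m)}_{bb'}(y)\,\big(\bar H^j_{ab}-\bar H^j_{a'b'}\big)(x,y)\,dx\,dy\Big|\le\frac2m.$$

The products $g^{(m)}_{aa'}(x)g^{(m)}_{bb'}(y)$ are uniformly integrable on $S\times T$, and their integrals over measurable rectangles converge. They therefore converge weakly to $g_{aa'}(x)g_{bb'}(y)$. The functions $\bar H^j$ are bounded by $1$ and converge to $H^j$ in measure, because $\int_{\Lambda\times\Lambda}\zeta_m\le1/m$. It follows that
$$\int_{S\times T}g_{aa'}(x)\,g_{bb'}(y)\,\big(H^j_{ab}-H^j_{a'b'}\big)(x,y)\,dx\,dy=0.$$
As $S$ and $T$ are arbitrary, the integrand vanishes almost everywhere. The sets $E_j$ determine a finite measure, so $g$ is compatible.

By Proposition 15, $g$ follows some $\omega\in\Omega_\kappa$ everywhere. Along the subsequence,
$$\eta<\frac1L\operatorname{disc}_\omega(\theta,\theta')=\int_K\ \sum_{a,a'\in Z:\ a'\ne\omega a}g^{(m)}_{aa'}\longrightarrow0,$$
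a contradiction. ∎

Fix such an $m>s+1$.

**Lemma 17 (Consistency).** *For admissible $\theta,\theta',\theta''$,*
$$\omega[\theta',\theta'']\circ\omega[\theta,\theta']=\omega[\theta,\theta''].$$
*In particular, $\omega[\theta,\theta]=\mathrm{id}$.*

*Proof.* Otherwise the two permutations differ on a set $Z'$ of at least two labels. For each $v\in V\cap K$, draw $i,i',i''$ independently from $\theta(v,\cdot)$, $\theta'(v,\cdot)$ and $\theta''(v,\cdot)$. Suppose $i\in Z'$. Then either $*\in\{i',i''\}$, or all three labels lie in $Z$ and one of the relations
$$i'=\omega[\theta,\theta'](i),\qquad i''=\omega[\theta',\theta''](i'),\qquad i''=\omega[\theta,\theta''](i)$$
fails. Take expected counts and apply (9) and Lemma 16:
$$2(\lambda_{\min}-\gamma)|K|\le2(\kappa+\gamma)|K|+3\eta.$$
This says $4\gamma|K|\le3\eta$, which is false since $|K|\ge1$ and $\eta\le\gamma/4$. ∎

### C.3. The true labeling is admissible

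**Lemma 18.** *For a sufficiently large constant $Q$, there is an event $\mathcal E$ of probability $1-o(1)$, not depending on the adversary, on which the following holds. Every window has at most $C_mL$ vertices, and its list $\Theta_o$ contains some $\theta_o^*$ with*
$$\big|\theta_o^*(S,i)-|S\cap V_i|\big|\le\eta L\quad\text{for every union of atoms }S\text{ and every }i\in Z_*.\tag{11}$$

*Proof.* There are $O(n/L)$ windows, so it suffices to fail with probability $o(1/n)$ in one of them. We may restrict to $|V\cap\Lambda|\le C_mL$.

*Counts.* A Poisson variable of mean $L\ell$ equals $j$ with probability at most $\exp(-Lh(j/L\mid\ell))$. The counts $|V_i\cap C|$ are independent, and they have only $L^{O(1)}$ possible joint values. So, outside an event of probability $L^{O(1)}n^{-1-1/(2m)}$, the true counts make the left side of (4) at most $1+1/(2m)$.

*Approximation of the kernel.* Let $l=\lceil C_mL\rceil$, and realize the points of the window as an initial segment of independent uniform points $Y_1,Y_2,\dots$ in $\Lambda$. Let $\bar\zeta$ be the average of $\zeta_m(Y_i,Y_{i'})$ over distinct $i,i'\le2l$.

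As in [15], $l\bar\zeta$ is an average, over perfect matchings, of sums of $l$ independent terms. Since $0\le\zeta_m\le1$, Jensen's inequality gives
$$\mathbb E\,\varepsilon_m^{-l\bar\zeta}\le\big(1+\varepsilon_m^{-1}\mathbb E\,\zeta_m(Y_1,Y_2)\big)^l\le2^l.$$
Hence $\mathbb P(\bar\zeta\ge\tau_m)\le(2\varepsilon_m^{\tau_m})^l\le n^{-2}$. Outside this event,
$$\sum_{u\ne v}\zeta_m(u,v)+|V\cap\Lambda|\le4l^2\tau_m+C_mL\le\frac{L^2}{8m}.$$

*Noise.* Condition on the locations and labels. For $S\subseteq V_a\cap\Lambda$ and $T\subseteq V_b\cap\Lambda$ with $a,b\in Z$, the quantity
$$\sum_{u\in S,\ v\in T,\ u\ne v}\big(A^j_{uv}-H^j_{ab}(u,v)\big)$$
is a sum of $O(L^2)$ independent, bounded, centered terms indexed by unordered pairs. By Hoeffding's inequality, its modulus exceeds $L^2/(8m)$ with probability $e^{-\Omega(L^2)}$. There are only $e^{O(L)}$ choices of $(S,T,a,b,j)$, so a union bound applies.

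These events involve only locations, labels and inlier weights. The rest of the proof is deterministic. The last two bounds and (3) give
$$\Big\|\Big(\mathbf 1_{V_a}(u)\,\mathbf 1_{V_b}(v)\,\big(\bar A^j_{uv}-\bar H^j_{ab}(u,v)\big)\Big)_{u,v}\Big\|_\square\le\frac{L^2}{2m}.$$

*Averaging and rounding.* Let $\bar\theta(v,i)$ be the proportion of the atom of $v$ that lies in $V_i$. The matrix $\bar A^j-\bar H^j_{ab}$ is constant on pairs of atoms. Averaging the last display therefore shows that $\bar\theta$ satisfies (5) with $1/(2m)$ in place of $1/m$. It has the true cell counts, so the same is true of (4).

Round all entries of $\bar\theta$ down to multiples of $1/Q$, and add the remainder to one fixed label in $Z$. Call the result $\theta_o^*$. Each entry changes by at most $k/Q$, and a zero entry at $*$ stays zero.

The left side of (5) changes by at most $2kC_m^2L^2/Q$. The left side of (4) is uniformly continuous in the normalized cell counts, which lie in $[0,C_m]$; when $\kappa=0$, the counts for $*$ remain zero. So for large $Q$ the labeling $\theta_o^*$ is admissible. It satisfies (11) once $kC_m/Q\le\eta$. ∎

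**Proposition 19.** *On $\mathcal E$, put $\omega_o=\omega[\theta_o^*,\theta_o]$. After Phase I, $\hat\sigma_o=\omega_o\circ\sigma^*$ on all but at most $\beta L$ inliers of $K_o$.*

*Proof.* Suppose the step $(\theta,a)$ labels a set $S$. This set is a union of atoms. By Lemma 17, an inlier of $S$ with true label $c$ receives $\omega_oc$ exactly when $\omega[\theta_o^*,\theta](c)=a$. Since $\theta(\cdot,a)\ge\xi$ on $S$, Lemma 16 gives
$$\sum_{c\in Z:\ \omega[\theta_o^*,\theta](c)\ne a}\theta_o^*(S,c)\le\frac{\eta L}{\xi}.$$
By (11), the step mislabels at most $(k+1/\xi)\eta L$ inliers. At most $M/\xi$ steps assign labels.

Let $S'$ be the union of atoms left unlabeled by line 2. Every pair $(\theta_o^*,c)$ has been processed, so fewer than $\xi L$ vertices of $S'$ have $\theta_o^*(v,c)\ge\xi$. Thus $|S'\cap V_c|\le(\eta+\xi+\xi M)L$ for each $c\in Z$. Add these bounds and use (10). ∎

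## Appendix D. Propagation proof

Put $\omega^*=\omega_{o_0}$, which belongs to $\Omega_\kappa$.

**Lemma 20.** *On $\mathcal E$, after Phase II, every $\hat\sigma_o$ equals $\omega^*\circ\sigma^*$ on all but at most $\beta L$ inliers of $K_o$.*

*Proof.* The root satisfies the claim by Proposition 19. Suppose the parent $o$ of $o'$ satisfies it, and recall that $U_o\subset K_o\cap K_{o'}$. By (9), (11) and Proposition 19, the permutation $\omega^*\omega_{o'}^{-1}\in\Omega_P$ produces at most
$$\big((\kappa+\gamma)|U|+\eta+2\beta\big)L$$
disagreements on $V\cap U_o$. Any other permutation disagrees on all but $2\beta L$ vertices of some community in $U_o$. It therefore produces at least
$$\big((\lambda_{\min}-\gamma)|U|-\eta-2\beta\big)L$$
disagreements. The difference is $(2\gamma|U|-2\eta-4\beta)L>0$. So line 4 selects $\omega^*\omega_{o'}^{-1}$, and the claim passes to $o'$. ∎

## Appendix E. Refinement

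For an inlier $v$ with label $a$, a label $b\ne a$ and $\omega\in\Omega_\kappa$, write $R=R^{\mathrm{id},\omega}_{ab}$. Let $\alpha(z)$ be its lower clipping level, and define
$$Y_v(\omega,b)=\sum_{u\leftrightarrow v,\ u\notin V_*}\log R\big(u-v;\sigma^*(u),X_{uv}\big)+\sum_{u\leftrightarrow v,\ u\in V_*}\log\alpha(u-v).$$
This statistic does not depend on the adversary.

**Lemma 21.** *With probability $1-o(1)$, we have $Y_v(\omega,b)>\delta L$ for all such $v,\omega,b$.*

*Proof.* Add a vertex $v$ with label $a$ at a fixed location. The triples $(u-v,\sigma^*(u),X_{uv})$ of its inlier neighbors form a Poisson process of intensity $Lf_a^{\mathrm{id}}$, independent of the outliers. For $t$ as in (8), the exponential formula gives
$$\frac1L\log\mathbb E\,e^{(t-1)Y_v}=\int_{|z|\le r}\Big[\int f_a^{\mathrm{id}}R^{t-1}-\lambda+\kappa\big(\alpha^{t-1}-1\big)\Big]dz.$$
Since $\alpha\le1$, replacing $\kappa$ by $\kappa'$ can only increase the bracket. By Lemma 9 the bracket then equals $-J_t^{\kappa'}(f_a^{\mathrm{id}},f_b^\omega)$. Markov's inequality and (8) give
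$$\mathbb P(Y_v\le\delta L)\le n^{\delta-(1+2\delta)}=n^{-1-\delta}.$$
By the Mecke equation [19, Theorem 4.1], the expected number of violations is $O(n^{-\delta})$. ∎

*Proof of Theorem 4(1).* Work on $\mathcal E$ and on the event of Lemma 21. For $\psi=\omega[\theta_{o_0},\theta]\in\Psi$, Lemma 17 gives
$$\psi\omega^*=\omega[\theta^*_{o_0},\theta]\in\Omega_\kappa.$$
Taking $\theta=\theta^*_{o_0}$ shows that $\psi^*=(\omega^*)^{-1}$ belongs to $\Psi$. Invariance of the densities gives $f^\psi_{\omega^*b}(z;\omega^*c,w)=f_b^{\psi\omega^*}(z;c,w)$. Consequently
$$R^{\psi^*,\psi}_{\omega^*a,\omega^*b}(z;\omega^*c,w)=R^{\mathrm{id},\psi\omega^*}_{ab}(z;c,w).$$

Let $v$ be an inlier with label $a$ and nearest center $o$. All its neighbors lie in $K_o$. Compare $T_v(\psi^*,\omega^*a;\psi,\omega^*b)$ with $Y_v(\psi\omega^*,b)$ term by term:

- A correctly labeled inlier contributes equally to both.
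- An outlier contributes at least as much to $T_v$, whatever its label and weight, because $R\ge\alpha$.
- By Lemma 20, at most $\beta L$ terms remain. By Lemma 9, each differs by at most $2\log(\lambda/\kappa')$.

Therefore, for all $\psi\in\Psi$ and $b\ne a$,
$$T_v(\psi^*,\omega^*a;\psi,\omega^*b)>\delta L-2\beta L\log(\lambda/\kappa')\ge0.$$
So $(\psi^*,\omega^*a)$ passes the test in line 6. Exchanging the two hypotheses changes the sign of $T_v$, so no hypothesis with a different label passes. Hence $\tilde\sigma=\omega^*\circ\sigma^*$ on all inliers.

It remains to count operations. On $\mathcal E$, each of the $O(n/L)$ windows has $O(L)$ vertices. Its atoms and the matrices $\bar A^j$ take $O(L^2)$ operations. There are $O(1)$ candidate soft labelings. Each is tested in $O(1)$ operations, since the maximum defining the cut norm in (5) is attained at unions of atoms. The rest of Phases I and II takes $O(L)$ operations per window, and Phase III takes $O(L)$ per vertex. The total is $O(nL)$. ∎

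## Appendix F. Impossibility

The *clean data* of a graph with a labeling $\sigma:V\to Z_*$ consist of the locations, the labeling, and the weights between inliers of $\sigma$. Distances between laws are in total variation.

**Lemma 22 (Two explanations).** *Suppose there is a random triple $(G,\sigma_1,\sigma_2)$ with the following properties.*

- *For $l=1,2$, the law of the clean data of $(G,\sigma_l)$ is within $o(1)$ of their law in Definition 1.*
- *With high probability, some $u,v$ are inliers of both labelings and satisfy $\sigma_1(u)=\sigma_1(v)$ and $\sigma_2(u)\ne\sigma_2(v)$.*

*Then the conclusion of Theorem 4(2) holds.*

*Proof.* The adversary chooses $l\in\{1,2\}$ uniformly. It draws the weights at outliers from their conditional law given the clean data of $(G,\sigma_l)$. Given $l$, the resulting graph and true labeling are within $o(1)$ in law of $(G,\sigma_l)$. On the event in the second property, no output is correct up to a permutation for both $\sigma_1$ and $\sigma_2$. The two success probabilities thus sum to at most $1+o(1)$. ∎

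Call a sequence of laws $\mathbb Q_n$ *cheap* relative to $\mathbb P_n$ if, for some $c<1$, it is within $o(1)$ of a probability measure bounded by $n^c\,\mathbb P_n$. This property is preserved when the same Markov kernel is applied to both laws.

**Lemma 23 (Planting).** *(a) Let $\mathbb Q_n$ be cheap relative to $\mathbb P_n$, and let $l_n=\Theta(n/L)$. Replacing a uniformly chosen coordinate of a sample from $\mathbb P_n^{\otimes l_n}$ by a sample from $\mathbb Q_n$ changes the law by $o(1)$.*

*(b) Let $\tilde q,q$ be integrable intensities with $\int h(\tilde q\mid q)<1$. Then the Poisson process of intensity $L\tilde q$ is cheap relative to that of intensity $Lq$.*

*Proof.* (a) We may assume $\mathbb Q_n\le n^c\,\mathbb P_n$. The likelihood ratio of the planted law is an average of $l_n$ independent variables with mean $1$ and second moment at most $n^c$. Its variance is at most $n^c/l_n=o(1)$.

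(b) The log-likelihood ratio is the sum of $\log(\tilde q/q)$ over the points, minus $L\int(\tilde q-q)$. We have $\int\tilde q\,|\log(\tilde q/q)|<\infty$. So under intensity $L\tilde q$, the law of large numbers shows that this log-likelihood ratio divided by $L$ converges in probability to $\int h(\tilde q\mid q)$. Choose $c$ strictly between that value and $1$, and condition on the likelihood ratio being at most $n^c/2$. ∎

*Proof of Theorem 4(2).* We construct the triple of Lemma 22 in each of two cases.

**Case 1: $\mathcal D_\kappa<1$.** Let $\omega,a,b$ attain the minimum in (2), and put $f=f_a^{\mathrm{id}}$ and $f'=f_b^\omega$. Let $q,q'$ be their least favorable pair at level $\kappa$, formed for each $z$. If $\kappa=0$, take $q=f$ and $q'=f'$. Regard these functions as intensities on $\{|z|\le r\}\times Z\times\mathbb X$.

Put $q_t=q^t(q')^{1-t}$ and $J(t)=\int(q-q_t)$. By Lemma 9, $\sup_tJ(t)=\mathcal D_\kappa<1$. The function $J$ is smooth and concave on $(0,1)$, and differentiation gives
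$$\int h(q_t\mid q)=J(t)+(1-t)\dot J(t),\qquad \int h(q_t\mid q')=J(t)-t\dot J(t).$$
Choose $t$ making both quantities less than $1$. A zero of $\dot J$ will do if there is one. Otherwise take $t$ near $1$ if $\dot J>0$ and near $0$ if $\dot J<0$; concavity keeps $\dot J$ bounded near that endpoint.

Since $\omega\in\Omega_\kappa$, there are numbers $\bar\lambda_c\ge\max(\lambda_c,\lambda_{\omega c})$ with sum $\lambda+\kappa$. Fix $\Theta(n/L)$ disjoint balls of radius $r+1$, called *sites*. Each contains a concentric *small ball* of volume $1/L$. Generate $G$ as follows.

1. Choose a site uniformly, and put a single vertex $v$ uniformly in its small ball.
2. Sample a Poisson process of intensity $Lq_t$. Each point $(z,c,w)$ with $v+z$ outside that small ball becomes a vertex at $v+z$, with *apparent label* $c$ and weight $w$ to $v$.
3. Outside $B(v,r)$, add independent Poisson processes of vertices with apparent label $c$ and intensity $L\bar\lambda_c$.
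4. Draw all remaining weights independently from $P$, according to the apparent labels.

Set $\sigma_1(v)=a$ and $\sigma_2(v)=\omega b$. A vertex from step 2 gets $\sigma_1=c$ with probability $(f/q)(z;c,w)$ and, independently, $\sigma_2=\omega c$ with probability $(f'/q')(z;c,w)$. For a vertex from step 3, these probabilities are $\lambda_c/\bar\lambda_c$ and $\lambda_{\omega c}/\bar\lambda_c$. All unassigned labels are $*$.

Let $\mathbb P_n$ be the model's law for the clean data inside one site. Suppose for a moment that step 2 used $q$ in place of $q_t$. The inliers of $\sigma_1$ around $v$ would then have marked intensity $Lf$, and its outliers would have spatial intensity $L\int(q-f)=L\kappa$. So the chosen site would have law $\mathbb P_n$ conditioned on its small ball containing exactly one vertex, with label $a$. That event has the fixed positive probability $\lambda_ae^{-\lambda-\kappa}$. By Lemma 23(b), the actual law of the chosen site is therefore cheap relative to $\mathbb P_n$.

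The other sites are independent with law $\mathbb P_n$. Given the data in all sites, the remaining clean data have the same conditional law as in the model, because $v$ sees only its own site. Lemma 23(a) now gives the first property of Lemma 22 for $\sigma_1$. The same argument applies to $\sigma_2$, using $q'$, $f'$ and $\omega\in\Omega_P$.

With high probability, step 3 produces a vertex $u$ with $\sigma_1(u)=a$ and $\sigma_2(u)=\omega a$. The pair $u,v$ gives the second property.

**Case 2: $d=1$ and $\mathcal S_\kappa<1$.** Take a wall $g$ of cost less than $1$. Choose $R_0\ge r$ such that it follows $\omega_-$ on $(-\infty,-R_0)$ and $\omega_+\ne\omega_-$ on $(R_0,\infty)$. On the circle, fix two families of $\Theta(n/L)$ intervals of length $2(R_0+r)$, all at mutual distance at least $1$. Choose one interval from each family, uniformly and independently.

Define a profile on the circle. On the first chosen interval use the restriction of $g$ to $[-R_0-r,R_0+r]$, and on the second use its mirror image. Use $g^{\omega_+}$ on the arc joining their $\omega_+$ ends and $g^{\omega_-}$ on the other arc.

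Two points within distance $r$ either lie in the same chosen interval or lie in a stretch where the profile follows a single element of $\Omega_P$. So the compatibility condition holds on the circle.

Generate independent Poisson processes of vertices with $(\sigma_1,\sigma_2)=(i,j)$, with intensities $L$ times this profile. If both endpoints of a visible pair are inliers of $\sigma_l$, draw its weight from $P$ according to $\sigma_l$. By compatibility, the two prescriptions almost surely agree whenever both apply. Give all other pairs a fixed weight.

For each $l$, the process $(V,\sigma_l)$ has the model's intensities outside the two chosen intervals. On each chosen interval its law is cheap, by Lemma 23(b) and the bound on the cost. Its inlier weights have the correct conditional law. Applying Lemma 23(a) to each family gives the first property of Lemma 22.

Finally, choose $a$ with $\omega_-a\ne\omega_+a$. With high probability, one arc contains a vertex of type $(a,\omega_-a)$ and the other a vertex of type $(a,\omega_+a)$. These two vertices give the second property. ∎
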